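# Group Additive Structure Identification without a Structural Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan and Zhu identify the intrinsic group additive structure of a regression function by adding a complexity penalty to the training objective of kernel ridge regression. We ask whether this penalty is needed, and show that it is not. For product kernels such as the Gaussian and Laplace kernels, the ridge term already contains a weighted version of their complexity measure. Minimizing the training objective over partitions is consistent if and only if the ridge parameter satisfies $\lambda_n\to0$ and $\liminf\sqrt n\lambda_n>0$. The result covers every square integrable response when the predictors are independent, and arbitrary dependence on a product support when the components lie in the kernel spaces. For smooth components and regular noise, much smaller ridge parameters work, and for the Laplace kernel we locate an all-or-nothing transition. We also recover the structure with $(1+o(1))\,p\log_2p$ ridge fits, where $p$ is the number of predictors.

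## 1 Introduction

Nonparametric regression estimates $f(X)=\mathbb E[Y|X]$ without a parametric model, at a cost that grows quickly with the dimension $p$ of $X$. The group additive model reduces this cost by writing $f=\sum_{u\in G}f_u(X_u)$ for a partition $G$ of the predictors. A partition that allows such a representation is called amiable. The finest amiable partition $G^*$ is the intrinsic group additive structure.

Pan and Zhu [8] introduced these notions and proposed the estimator

$$\arg\min_G\Big\{\hat R_G^\lambda+\mu\sum_{u\in G}\alpha^{|u|}\Big\},\tag{1}$$

where $\hat R_G^\lambda$ is the minimized training objective of kernel ridge regression (KRR) under $G$. All amiable partitions fit equally well in the limit, and the penalty is meant to choose among them. Their consistency theorem takes $n\lambda_n\to0$ and a suitable $\mu>0$, which must be small compared with the unknown interactions. Their bounds involve the reproducing kernel Hilbert space (RKHS) norm of $f$, and their guarantee concerns exhaustive search.

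In this paper we ask what happens when $\mu=0$. One expects a training objective to favor the largest model. Among nested functional ANOVA models it does, since adding a term to a kernel can only lower the objective. Partitions behave differently. Merging two groups *replaces* a sum of kernels by their product, and additive functions have a larger norm under the product.

We compute this increase exactly. It has the form of the penalty in (1), with $\alpha$ equal to the squared RKHS norm of the constant function. We then show that the preference for finer partitions persists for functions outside the RKHS, and we characterize the ridge sequences for which it survives sampling error. In particular, $\lambda_n=n^{-1/2}$ works at any fixed bandwidth, with nothing to tune.

The closest earlier work concerns self-penalization in kernel feature learning. Jordan, Liu and Ruan [5] showed that gradient flow on the KRR objective removes irrelevant variables without a sparsity penalty. Their result assumes bounded data and holds with probability $1-e^{-cn\lambda^8}$. Chen, Li, Liu and Ruan [3] recover the dimension of a predictive subspace for fixed $\lambda$ below an unknown level, and [9] studies the population objective. These papers discard directions on which $f$ does not depend, under independence or closely related conditions. We share their starting point, that averaging over an independent variable reduces both risk and norm. In our problem, however, every variable may be relevant, and the corresponding projection can increase the norm. We also obtain a necessary and sufficient condition on $\lambda_n$, and for smooth components we need no independence.

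Darges and Weidensager [4] choose the weights of a product kernel by minimizing the RKHS norm of noiseless data. Their splitting of the constants from each factor, classical for spline models [15], is also the basis of our Proposition 1. Bogdanov and Wang [2] learn approximate partitions when $f$ can be queried at chosen points.

Section 2 describes the method and Section 3 states the main results. Section 4 applies them to the models of [8], and Section 5 discusses their scope. All proofs are in the appendix.

## 2 Method

### 2.1 Group Additive Structures

Fix $p\ge2$. We observe $n$ independent copies of $(X,Y)$, with $X\in[0,1]^p$ and $\mathbb EY^2<\infty$. The support $S_j$ of each $X_j$ has at least two points. Let $S=\prod_jS_j$, let $Q$ be the product of the marginal laws, and let $E_w$ integrate out the variables in $w$ under $Q$. Every $f\in L^2(Q)$ has the orthogonal Hoeffding decomposition

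$$f=\sum_{w\subseteq[p]}f^w,\qquad f^w=E_{w^c}\prod_{j\in w}(I-E_j)f.$$

**Definition 1.** *Variables $i\neq j$ **interact** if $f^w\ne0$ for some $w$ containing both. The **intrinsic structure** $G^*$ consists of the connected components of this relation. A group $u\in G^*$ is **active** if $f_u:=E_{u^c}f$ is not constant.*

Write $G\le G'$ if $G$ refines $G'$, and let $G_{\max}=\{[p]\}$. By uniqueness of the decomposition, $f$ is additive over $G$ exactly when $G\ge G^*$. These are the amiable partitions. An inactive group is a single variable on which $f$ does not depend.

### 2.2 Kernel Method without a Structural Penalty

Let $k$ be a continuous kernel on $[0,1]$ with $k(x,x)=1$. We assume that $k$ is universal, meaning that its RKHS is dense in $C[0,1]$. It is then strictly positive definite. Examples are the Gaussian kernel $e^{-\gamma(x-x')^2}$ and the Laplace kernel $e^{-\gamma|x-x'|}$, for any $\gamma>0$. Put

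$$K_u(x,x')=\prod_{j\in u}k(x_j,x_j'),\qquad K_G=\sum_{u\in G}K_u.$$

Their RKHSs, restricted to $S$, are $\mathcal H_u$ and $\mathcal H_G$. We use the standard rules for restrictions, sums and tensor products of RKHSs [1]. For any kernel $K$, define

$$\hat R_K^\lambda=\min_{b\in\mathbb R,\ h\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\big(y_i-b-h(x_i)\big)^2+\lambda\|h\|_K^2\Big\}.\tag{2}$$

Let $R_K^\lambda$ be the population version. We abbreviate the subscripts $K_u$ and $K_G$ to $u$ and $G$. Apart from the usual free intercept, (2) is the objective of [8]. Our estimator is any

$$\hat G\in\arg\min_G\hat R_G^{\lambda_n}.\tag{3}$$

We study it under either of two conditions.

* **(I) Independent groups.** The law $P_X$ has a density with respect to $Q$ that is bounded away from zero, and the vectors $X_u$, $u\in G^*$, are independent.
* **(S) Smooth components.** The law $P_X$ has support $S$, the function $f$ is continuous on $S$, and $f_u\in\mathbb R+\mathcal H_u$ for each $u\in G^*$.

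With independent predictors, (I) holds for every response. Condition (S) allows any dependence, even a singular law. Definition 1 agrees with the $L^2(P_X)$ definition of [8] under (I), and under (S) whenever $P_X$ and $Q$ have the same null sets.

### 2.3 Complexity Measure Contained in the Ridge Term

Since the intercept is free, the relevant size of a function is $|g|_K=\inf_b\|g+b\|_K$, where norms are infinite outside the RKHS. Define

$$M_j=\|1\|_{\{j\}}^2,\qquad M_w=\prod_{j\in w}M_j,\qquad \rho=\max_j\mathbb E|k(X_j,X_j')|,$$

where $X'$ is an independent copy of $X$. Strict positive definiteness gives $\rho<1$.

**Proposition 1.** *We have $M_j\ge1/\rho>1$. If $G\le G'$ and $g=\sum_{u\in G}g_u(x_u)$ on $S$, then, with $\infty\cdot0=0$,*

$$|g|_{G'}^2=\sum_{v\in G'}\ \sum_{u\in G,\,u\subseteq v}M_{v\setminus u}\,|g_u|_u^2.\tag{4}$$

Suppose that (S) holds and all $M_j$ equal $M<\infty$. For amiable $G$, formula (4) becomes

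$$|f|_G^2=\sum_{v\in G}c_vM^{|v|},\qquad c_v=\sum_{u\in G^*,\,u\subseteq v}M^{-|u|}|f_u|_u^2.$$

This is the penalty in (1) with $\alpha=M$ and with weights supplied by the signal.

For the Laplace kernel, $M$ is the *magnitude* of the support as a metric space [6]. On $[0,1]$ it equals $1+\gamma/2$. The Gaussian RKHS on an interval contains no nonzero constant [12], so there $M=\infty$, and the spaces $\mathcal H_G$ are not even nested.

### 2.4 Estimation

Problem (3) can be solved by enumeration when $p$ is small. The same mechanism also gives a faster search. For a variable $j$ and a nonempty set $B$ not containing it, let

$$L=3\big(K_{\{j\}^c}+K_{B^c}+K_{(B\cup\{j\})^c}\big),\qquad K_\emptyset=1.$$

We call $\operatorname{Test}(j,B)$ positive if $\hat R_{[p]}^{\lambda_n}<\hat R_L^{\lambda_n}$.

**Algorithm 1: Binary Search over Groups**

Start with $G=\{\{1\}\}$. For $j=2,\dots,p$, do the following.

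1. Set $U=G$ and $w=\{j\}$.
2. If $U$ is empty or $\operatorname{Test}(j,\bigcup U)$ is negative, set $G=U\cup\{w\}$ and move to the next $j$.
3. Otherwise set $V=U$. While $|V|>1$, split $V$ into nearly equal halves $V_1,V_2$. Keep $V_1$ if $\operatorname{Test}(j,\bigcup V_1)$ is positive, and keep $V_2$ if not.
4. Remove the one remaining group of $V$ from $U$, merge it into $w$, and return to step 2.

Restricted and unrestricted fits are compared in [11], and binary search for interacting variables is used in [13]. The new feature here is that training objectives are compared directly, with no threshold or validation set.

## 3 Theory

If $f$ has a component outside the RKHS, both sides of (4) are infinite. Our first theorem shows that the ordering of partitions nevertheless holds, over a range of $\lambda$ that does not depend on $f$.

**Theorem 1.** *There is $\lambda_0>0$, depending only on $k$ and $P_X$, with the following property. Under (I), if $G^*\le G\le G'$ and $0<\lambda\le\lambda_0$, then $R_G^\lambda\le R_{G'}^\lambda$. The inequality is strict exactly when some group in $G'\setminus G$ contains an active group.*

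Our main result characterizes the consistent ridge sequences. The answer is the same for every kernel $k$.

**Theorem 2.** *For any positive sequence $\lambda_n$, the following are equivalent.*

*(a) $\lambda_n\to0$ and $\liminf_n\sqrt n\,\lambda_n>0$.*

*(b) For every law satisfying (I) or (S), with probability tending to one, every active group of $G^*$ is a group of $\hat G$.*

*(c) $P(\hat G=G^*)\to1$ for every law that has independent predictors, satisfies (S), and has no inactive group.*

If at most one variable is inactive, the event in (b) is $\hat G=G^*$. Otherwise the inactive variables may be grouped among themselves, which Theorem 4 will remedy.

Conditions (I) and (S) cannot both be dropped, whatever method is used. The next statement adapts the arguments of Shah and Peters [10] and Sutherland [14] for conditional independence.

**Proposition 2.** *Let $p=2$. No estimator of $G^*$ is consistent for all laws with $|Y|=1$, no inactive group, and a design density on $[0,1]^2$ between $1/2$ and $3/2$.*

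The barrier at $n^{-1/2}$ is proved using rare observations with large noise. With bounded noise variance and smooth components, it can be crossed. Let $\operatorname{df}_G(\lambda)=\sum_it_i/(t_i+\lambda)$, where the $t_i$ are the eigenvalues of $K_G$ on $L^2(P_X)$.

**Theorem 3.** *Assume (S), $\lambda_n\to0$ and $n\lambda_n\to\infty$.*

*(i) If $\operatorname{Var}(Y|X)$ is bounded and $\max_G\operatorname{df}_G(\lambda_n)=o(n\lambda_n)$, the conclusion of Theorem 2(b) holds. For the Gaussian kernel, the condition on $\operatorname{df}_G$ holds whenever $n\lambda_n/(\log n)^p\to\infty$.*

*(ii) Let $k$ be the Laplace kernel. Let $X$ have a density on $[0,1]^p$ bounded above and away from zero, and let $Y-f(X)\sim N(0,\sigma^2)$ be independent of $X$, with $\sigma>0$. Suppose that $G^*\ne G_{\max}$ has no inactive group, and that*

$$\tau_n:=\frac{\sigma^2\operatorname{df}_{G_{\max}}(\lambda_n)}{n\lambda_n}\longrightarrow\tau\in[0,\infty].$$

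*Put $\Delta=\sum_{u\in G^*}\big((1+\gamma/2)^{p-|u|}-1\big)|f_u|_u^2$. If $\tau<\Delta$, then $P(\hat G=G^*)\to1$. If $\tau>\Delta$, then $P(\hat G=G_{\max})\to1$. The transition occurs at $\lambda_n\asymp\big((\log n)^{p-1}/n\big)^{2/3}$.*

Thus the selected structure jumps from the intrinsic partition directly to a single group. Our last result concerns the fast search.

**Theorem 4.** *Algorithm 1 uses at most $1+(p-1)(2+\lceil\log_2p\rceil)$ KRR fits. Suppose that $f$ is not constant and that condition (a) of Theorem 2 holds. If the predictors are independent, or if (S) holds with all $M_j<\infty$, the algorithm returns $G^*$ with probability tending to one.*

There are $2^{(1+o(1))p\log_2p}$ partitions. The number of tests is therefore optimal to first order among deterministic searches driven by yes/no comparisons.

## 4 Examples

We illustrate the results analytically on two simulation models of [8], with the predictors rescaled to $[0,1]$.

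Their model M2 has independent predictors and, in the original coordinates, the component $\arcsin((x_2+x_3)/2)$ on $[-1,1]^2$. Its mixed derivative is not square integrable, so it lies in neither the Gaussian nor the Laplace product RKHS. Bounds involving its norm give no information. Theorems 2 and 4 show that $G^*$ is recovered with either kernel and $\lambda_n=n^{-1/2}$.

Their model M4 has three smooth bivariate components. Let $a,b,c$ be their squared seminorms for the Laplace kernel. Proposition 1 gives the following values.

| Structure | Squared seminorm of $f$ |
|---|---|
| $(1,2),(3,4),(5,6)$ | $a+b+c$ |
| $(1,2,3,4),(5,6)$ | $M^2(a+b)+c$ |
| $(1,\dots,6)$ | $M^4(a+b+c)$ |
| Any non-amiable structure | $\infty$ |

The second row is the cheaper way to overfit in norm. Theorem 3(ii) shows that the third row is nevertheless the one selected once $\tau$ exceeds $(M^4-1)(a+b+c)$.

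## 5 Discussion

The ridge term alone identifies the intrinsic group additive structure, provided that it does not vanish too quickly. The regime $n\lambda_n\to0$ studied in [8] lies outside the range in Theorem 2, so a penalty does have a role there. Our results are asymptotic, keep $p$ fixed, and concern product kernels. We leave open the cases of growing $p$ and of radial kernels that are not products.

# Appendix

## A. Proofs of the Propositions and Theorems

We write $P_n$ for the empirical mean, $\|\cdot\|_2$ for the $L^2(P_X)$ norm and $\|\cdot\|_\infty$ for the supremum on $S$. Positive constants $c,C$ do not depend on $n$ or $\lambda$. For a continuous kernel $K$, let

$$A_K=R_K^\lambda-\mathbb E(Y-f)^2=\min_{h\in\mathcal H_K}\{\operatorname{Var}(f-h)+\lambda\|h\|_K^2\}.$$

Given kernels $K,K'$ with minimizers $h,h'$, put

$$D=A_{K'}-A_K,\qquad\delta=(h'-\mathbb Eh')-(h-\mathbb Eh).$$

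Thus $\delta$ is the difference of the two population fits, and $\|\delta\|_\infty\le C(\|h\|_K+\|h'\|_{K'})$. We say that **$K$ beats $K'$** if, for all sufficiently small $\lambda$,

$$D\ge c\big(\lambda+\|\delta\|_2^2+\lambda\|\delta\|_\infty^2\big).\tag{5}$$

The five supporting lemmas are proved in Section B. Of the results in this section, they use only Proposition 1.

### Proof of Proposition 1

Let $m_j=\mathbb Ek(X_j,\cdot)$, so that $\|m_j\|^2\le\rho$. If $M_j<\infty$, then $1=\langle1,m_j\rangle^2\le M_j\rho$.

On a product set, additive components are unique up to constants. Hence $|g|_{G'}^2$ is the sum of the squared seminorms of its $G'$ components, and it suffices to treat one $v\in G'$.

Fixing some arguments of a function in a tensor product RKHS gives a function in the RKHS of the remaining factors. It follows that the norm of a nonzero product function is the product of the norms, also when one is infinite. In particular, $\|1\|_w^2=M_w$.

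Suppose that the left side of (4) is finite. Taking slices shows that each $|g_u|_u$ is finite. If $g_u$ is not constant, the difference of two suitable slices is a nonzero constant in $\mathcal H_{v\setminus u}$, so $M_{v\setminus u}<\infty$. The right side is therefore finite.

It remains to prove equality when the right side is finite. If at most one $g_u$ is nonconstant, this is the product rule. Otherwise $M_j<\infty$ for all $j\in v$, and we subtract constants so that $g_u\perp1$ in $\mathcal H_u$. The functions $g_u\otimes1$ are then orthogonal in $\mathcal H_v$ to each other and to $1$. Their squared norms are $M_{v\setminus u}|g_u|_u^2$, which gives (4). ∎

### Proof of Theorem 1

Under (I), $f$ is a constant plus the sum of the independent variables $f_u(X_u)$, $u\in G^*$. Each is square integrable under $P_X$, by Fubini's theorem.

Variances add over the groups $v\in G'$. Hence both $A_G$ and $A_{G'}$ split into separate problems, one for regressing each $f_v$ on $X_v$. For the pair $K_G,K_{G'}$, this gives $D=\sum_vD_v$ and $\delta=\sum_v\delta_v$.

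If $v\in G$ or $f_v$ is constant, then $D_v=0$ and $\delta_v=0$. For each remaining $v$, Lemma 4 supplies the hypothesis of Lemma 3 for the kernels $\sum_{u\in G,\,u\subset v}K_u$ and $K_v$. Thus $D_v>0$ for $\lambda\le\lambda_0$. Lemma 4 does not involve $f$, and there are finitely many choices of groups, so $\lambda_0$ depends only on $k$ and $P_X$. This proves the theorem.

Lemma 3 also gives (5) for each remaining $v$. Summing, we find that $K_G$ beats $K_{G'}$ whenever such a $v$ exists. ∎

### Proof of Theorem 2

**(a) implies (b).** Fix a partition $G$ that lacks some active group of $G^*$. By Lemma 1 and a union bound, it suffices to show that $K_{G^*}$ beats $K_G$.

Under (S), we have $|f|_{G^*}<|f|_G$. This follows from Proposition 1 if $G$ is amiable, and from $|f|_G=\infty$ if not. Lemmas 5 and 2 now apply.

Under (I), amiable $G$ were treated in the preceding proof. If $G$ is not amiable, some nonzero $f^w$ is orthogonal in $L^2(Q)$ to $\mathbb R+\mathcal H_G$. Since $P_X\ge cQ$, the quantity $A_G$ is bounded away from zero. Universality gives $A_{G^*}\to0$, and Lemma 2 applies.

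**(b) implies (c).** This is immediate.

**(c) implies $\lambda_n\to0$.** Suppose that $\lambda_n\to\lambda_\infty\in(0,\infty]$ along a subsequence. Let $X$ be uniform on $\{0,1\}^p$, put $s_j=2X_j-1$, and take

$$Y=\sum_js_j+\eta s_1s_2,\qquad\eta>0.$$

On $\{0,1\}$ we have $k=\beta+(1-\beta)ss'$, where $\beta=(1+k(0,1))/2\in(0,1)$. So (2) is linear ridge regression on scaled monomials in the $s_j$.

Let $\hat\Sigma$ be the empirical covariance matrix of these features and $\hat c$ their empirical covariance with $Y$. Then

$$\lambda(\widehat{\operatorname{Var}}\,Y-\hat R^\lambda)=\hat c^\top(I+\hat\Sigma/\lambda)^{-1}\hat c.$$

Let $G_0$ be the partition into singletons and $\varphi(t)=t/(1+t/\lambda_\infty)$. The monomials are orthonormal, so along the subsequence, almost surely,

$$\lambda_n(\hat R_{G^*}-\hat R_{G_0})\to2\varphi(1-\beta)-2\varphi\big(\beta(1-\beta)\big)-\eta^2\varphi\big((1-\beta)^2\big).$$

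Since $\varphi$ is strictly increasing, the limit is positive for small $\eta$. This contradicts (c).

**(c) implies $\liminf\sqrt n\lambda_n>0$.** Suppose that $\sqrt n\lambda_n\to0$ along a subsequence, and restrict $n$ to it. Choose distinct points $a_0,a_1,\dots$ in $[0,1]$. We use independent predictors. Each of $X_1,X_2$ has mass $\pi_l$ at $a_l$ for $l\ge1$, and its remaining mass at $a_0$. The other predictors are uniform on $\{a_0,a_1\}$. Set

$$Y=\sum_jk(a_0,X_j)+\epsilon,\qquad\epsilon=\xi\sum_{l\ge1}\frac{2^{-l/2}}{\pi_l}\mathbf 1\{X_1=X_2=a_l\},$$

where $\xi$ is an independent standard normal variable. Then $\mathbb E\epsilon^2=1$, condition (S) holds, and $G^*$ consists of active singletons.

We choose the $\pi_l$ inductively. At stage $l$, keep the earlier masses, put $\pi_l=\sqrt{l/n}$, omit the later atoms, and let $n\to\infty$. Constants may depend on the stage. Call an observation a *corner* if $X_1=X_2=a_l$. The number $N$ of corners converges in law to Poisson$(l)$, and their noise variance is $2^{-l}n/l$.

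We first bound the gain of the additive model. Let $H$ be the orthogonal projection of $\mathbb R^n$ onto the sample vectors of additive functions. Its rank is bounded, and

$$\hat R_{G^*}\ge P_n\epsilon^2-\epsilon^\top H\epsilon/n.$$

For any additive function $q$ and any value $z$ of the other predictors,

$$q(a_l,a_l,z)=q(a_l,a_0,z)+q(a_0,a_l,z)-q(a_0,a_0,z).$$

With probability tending to one, every cell appearing on the right contains at least $c\sqrt n$ observations. On that event, the Cauchy–Schwarz inequality shows that each corner $i$ has

$$H_{ii}=\sup_q\frac{q(x_i)^2}{\sum_{i'}q(x_{i'})^2}\le\frac3{c\sqrt n}.$$

The noise variance at all other observations is bounded. The conditional mean of $\epsilon^\top H\epsilon$ given the predictors is therefore at most $C+CN\sqrt n$, and

$$\hat R_{G^*}\ge P_n\epsilon^2-O_P(n^{-1/2}).\tag{6}$$

We next consider the single group. The support at this stage is a finite set that does not depend on $n$. On it, choose $h_0,\psi\in\mathcal H_{[p]}$ interpolating $f$ and the corner indicator. Let $W$ be the sum of the noise over the corners. Using $h_0+t\psi$ in (2) gives

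$$\begin{aligned}\hat R_{G_{\max}}-P_n\epsilon^2&\le\min_t\Big\{\frac{t^2N-2tW}n+C\lambda_n(1+t^2)\Big\}\\&=C\lambda_n-\frac{W^2/n}{N+Cn\lambda_n}.\end{aligned}\tag{7}$$

Given $N$, the variable $W^2/n$ has the law of $2^{-l}l^{-1}N\xi^2$. Also $N+Cn\lambda_n=o_P(\sqrt n)$. So on $\{N\ge1\}$, the right side of (7), multiplied by $\sqrt n$, tends to $-\infty$ in probability. Together with (6), this gives

$$P(\hat R_{G_{\max}}<\hat R_{G^*})\ge1-e^{-l}-o(1).$$

Fix $n=n_l>n_{l-1}$ so large that this probability is at least $1-2e^{-l}$ and $\pi_l\le2^{-l-1}/n_{l-1}$, where $n_0=1$. The mass at $a_0$ stays at least $1/2$.

A sample of size $n_l$ from the final law can be coupled to one from stage $l$ so that they differ with probability at most $2n_l\sum_{l'>l}\pi_{l'}\le2^{-l}$. Hence, under the final law, $P(\hat G=G^*)\to0$ along $n_l$. This contradicts (c). ∎

### Proof of Proposition 2

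Let $X_1$ be uniform, and let $s:[0,1]\to\{-1,0,1\}$ be measurable. Given $X_1$, draw signs $(Z,Y)$ with probabilities

$$\tfrac14\big(1+sz/2\big)\big(1+y(z/4+s/2)\big),\qquad s=s(X_1).$$

Draw $X_2$ uniformly from the lower or upper half of $[0,1]$, according to $Z$. The design density is $1+sZ/2$, and $f=Z/4+s/2$ is additive. The average of the conditional laws for $s=1$ and $s=-1$ is $\frac14(1+yz/2)$, whose regression function is $Z/2$.

Suppose that a consistent estimator exists. Start with $s=0$ and $n_0=1$. At stage $l$, take an interval $I_l$ of length $2^{-l-3}/n_{l-1}$, disjoint from the earlier ones, and use the averaged law on it. The coefficient of $Z$ is then nonconstant, so $G^*=G_{\max}$. Choose $n_l>n_{l-1}$ at which the estimator returns $G_{\max}$ with probability at least $7/8$.

Now cut $I_l$ into $8n_l^2$ equal pieces and give $s$ an independent random sign on each. After averaging over the signs, the conditional law of the sample given the values of $X_1$ is unchanged, unless two observations share a piece. That has probability at most $1/8$. We can therefore fix signs for which $G_{\max}$ is returned with probability at least $3/4$.

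The later intervals meet a sample of size $n_l$ with probability at most $1/8$. The final law is additive with both variables active, yet $G_{\max}$ is returned with probability at least $5/8$ at every $n_l$. ∎

### Proof of Theorem 3

Write $\lambda=\lambda_n$ and $\mathbf y=\mathbf f+\epsilon$. The hat matrix $H_G$ of (2) satisfies $0\preceq H_G\preceq I$ and $\hat R_G=\mathbf y^\top(I-H_G)\mathbf y/n$. By Lemma 5, almost surely,

$$a_G:=\frac{\mathbf f^\top(I-H_G)\mathbf f}{n\lambda}\to|f|_G^2.$$

The cross term $2\epsilon^\top(I-H_G)\mathbf f/(n\lambda)$ has conditional mean zero and conditional variance at most $Ca_G/(n\lambda)$. Therefore

$$F_G:=\frac{\hat R_G-P_n\epsilon^2}\lambda=a_G+o_P(1+a_G)-\frac{\epsilon^\top H_G\epsilon}{n\lambda}.\tag{8}$$

Let $\mathbf K$ be the Gram matrix of $K_G$, and put $d_G=\operatorname{tr}\mathbf K(\mathbf K+n\lambda)^{-1}$. The intercept adds a positive semidefinite term of rank one to the hat matrix, so $d_G\le\operatorname{tr}H_G\le d_G+1$. The map $\Sigma\mapsto\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}$ is concave and subadditive on positive operators. Concavity gives $\mathbb Ed_G\le\operatorname{df}_G(\lambda)$, and hence

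$$\epsilon^\top H_G\epsilon=O_P(1+\operatorname{df}_G(\lambda)).\tag{9}$$

**(i)** By (8) and (9), $F_G\to|f|_G^2$ in probability. As in Theorem 2, this limit exceeds $|f|_{G^*}^2$ whenever $G$ lacks an active group.

For the Gaussian kernel, keep the first $m$ terms of

$$k(x,x')=e^{-\gamma x^2-\gamma x'^2}\sum_{i\ge0}(2\gamma xx')^i/i!.$$

This writes $K_G$ as a kernel of rank at most $pm^p$ plus a positive semidefinite kernel with diagonal at most $p(2\gamma)^m/m!$. Thus

$$\operatorname{df}_G(\lambda)\le pm^p+\frac{p(2\gamma)^m}{\lambda\,m!}.$$

Taking $m=\lceil\log n\rceil$ gives $O((\log n)^p)$.

**(ii)** The Laplace RKHS is the Sobolev space $H^1[0,1]$, and its eigenvalues under Lebesgue measure are of order $i^{-2}$. The number of $d$-tuples of positive integers with product at most $t$ is of order $t(\log t)^{d-1}$. The density bounds change eigenvalues by bounded factors. Consequently,

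$$\operatorname{df}_u(\lambda)\asymp\lambda^{-1/2}\big(\log(1/\lambda)\big)^{|u|-1}.$$

This gives the stated order of the transition. By subadditivity, it also gives $\operatorname{df}_G=o(\operatorname{df}_{G_{\max}})$ for $G\ne G_{\max}$. For these partitions, the last term of (8) is $o_P(\tau_n)$.

For $G_{\max}$ we drop the subscript and use a leave-one-out argument as in [7]. Let $\phi_i=K_{[p]}(x_i,\cdot)$ and

$$q_i=\Big\langle\phi_i,\Big(\sum_{l\ne i}\phi_l\otimes\phi_l+n\lambda\Big)^{-1}\phi_i\Big\rangle\le\frac1{n\lambda}.$$

The Sherman–Morrison formula gives $d=\sum_iq_i/(1+q_i)$. Operator convexity of the inverse gives $\mathbb Eq_i\ge\operatorname{df}/n$. Since $n\lambda\to\infty$ and $\mathbb Ed\le\operatorname{df}$, we have $\mathbb Ed\sim\operatorname{df}$.

Deleting observation $i$, with $n\lambda$ held fixed, lowers $d$ by at most $q_i/(1+q_i)$. The Efron–Stein inequality then gives $\operatorname{Var}d\le\mathbb Ed$. Finally, $\epsilon^\top H\epsilon$ has conditional mean $\sigma^2\operatorname{tr}H$ and conditional variance at most $2\sigma^4\operatorname{tr}H$. As $\operatorname{df}\to\infty$, we obtain

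$$F_{G_{\max}}=|f|_{G^*}^2+\Delta-\tau_n+o_P(1+\tau_n).$$

If $\tau<\infty$, every other $F_G$ tends to $|f|_G^2$, which is uniquely minimized at $G^*$. Both conclusions follow in this case. If $\tau=\infty$, then $F_{G_{\max}}/\tau_n\to-1$, while $F_G/\tau_n\ge-o_P(1)$ for all other $G$. ∎

### Proof of Theorem 4

Each execution of step 4 merges two groups, so there are at most $p-1$ executions. Each uses at most $1+\lceil\log_2p\rceil$ tests. Each $j$ needs at most one further test, and the fit with $K_{[p]}$ is shared. This gives the count.

Suppose that every $\operatorname{Test}(j,B)$ is positive exactly when $j$ interacts with a member of $B$. By induction, after variable $j$ is processed, $G$ consists of the components of the interaction graph restricted to $\{1,\dots,j\}$. There are finitely many tests, so it suffices to prove that each is consistent.

Let $\Pi=E_j+E_B-E_{B\cup\{j\}}$. This orthogonal projection of $L^2(Q)$ fixes $\mathbb R+\mathcal H_L$. It fixes $f$ exactly when $j$ interacts with no member of $B$.

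On $\mathcal H_{[p]}$, the map $E_w$ takes the partial inner product with $\bigotimes_{i\in w}m_i$. Thus $\|E_wh\|_{w^c}^2\le\rho\|h\|_{[p]}^2$ for nonempty $w$. The rule for sums of kernels gives

$$\|\Pi h\|_L^2\le\rho\|h\|_{[p]}^2.\tag{10}$$

If $\Pi f=f$, then $L$ beats $K_{[p]}$. With independent predictors, this follows from (10) and Lemma 3. Under (S) with finite $M_j$, we have $0<|f|_{[p]}<\infty$, and (10) gives $|f|_L^2\le\rho|f|_{[p]}^2$. Lemmas 5 and 2 then apply.

If $\Pi f\ne f$, then $A_{[p]}/A_L\to0$. With independent predictors, this holds because $A_L\ge\|f-\Pi f\|_2^2$ and $A_{[p]}\to0$. Under (S), it follows from $|f|_L=\infty$ and Lemma 5. So $K_{[p]}$ beats $L$ by Lemma 2.

In both cases, Lemma 1 completes the proof. ∎

## B. Supporting Lemmas

**Lemma 1.** *If $K$ beats $K'$ and condition (a) of Theorem 2 holds, then $P(\hat R_K^{\lambda_n}<\hat R_{K'}^{\lambda_n})\to1$.*

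*Proof.* Write $\lambda=\lambda_n$. Let $(b,h)$ be the population minimizer for $K$, and put $r=Y-b-h(X)$. Let $r_0$ be the residual of projecting $Y$ onto the closure of $\mathbb R+\mathcal H_K$. Since $R_K^\lambda\to\mathbb Er_0^2$, we have $r\to r_0$ in $L^2$.

In the space $\mathbb R\oplus\mathcal H_K$, define

$$\phi=(1,K(X,\cdot)),\quad\Sigma=\mathbb E\,\phi\otimes\phi,\quad\hat\Sigma=P_n\,\phi\otimes\phi,\quad Z=(P_n-\mathbb E)(r\phi).$$

The first-order condition is $\mathbb E(r\phi)=(0,\lambda h)$. Adding $\omega=(b_1,h_1)$ to $(b,h)$ therefore changes the empirical objective by

$$-2\langle Z,\omega\rangle+\langle\omega,\hat\Sigma\omega\rangle+\lambda\|h_1\|_K^2.$$

We have $b_1^2\le2\langle\omega,\hat\Sigma\omega\rangle+C\|h_1\|_K^2$. For $\lambda\le1$, the quadratic part is thus at least $c\langle\omega,(\hat\Sigma+\lambda)\omega\rangle$, and

$$0\le P_nr^2+\lambda\|h\|_K^2-\hat R_K\le C\langle Z,(\hat\Sigma+\lambda)^{-1}Z\rangle.\tag{11}$$

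Fix $\eta>0$. Eventually $\lambda(\hat\Sigma+\lambda)^{-1}\preceq\eta(\hat\Sigma+\eta)^{-1}$. Also $n\|Z\|^2=O_P(1)$, and $\hat\Sigma\to\Sigma$ in operator norm in probability. Hence

$$n\lambda\langle Z,(\hat\Sigma+\lambda)^{-1}Z\rangle\le n\langle Z,\eta(\Sigma+\eta)^{-1}Z\rangle+o_P(1).$$

Put $\ell_\eta=\langle\phi,\eta(\Sigma+\eta)^{-1}\phi\rangle$. The first term on the right has mean at most $\mathbb E(r^2\ell_\eta)$, which tends to $\mathbb E(r_0^2\ell_\eta)$.

The variables $\ell_\eta$ are uniformly bounded. They tend to zero almost surely as $\eta\to0$, because $\phi\perp\ker\Sigma$ almost surely. By dominated convergence, the right side of (11) is $o_P(1/(n\lambda))$, which is $o_P(\lambda)$ by (a).

The same argument applies to $K'$, with residual $r'$. Setting $V=r+r'$, we obtain

$$\hat R_{K'}-\hat R_K=D-(P_n-\mathbb E)(\delta V)+o_P(\lambda).$$

For every $t>0$, inequality (5) gives

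$$\frac{\mathbb E(\delta^2V^2)}{nD^2}\le\frac{t^2\|\delta\|_2^2+\|\delta\|_\infty^2\,\mathbb E[V^2;|V|>t]}{nD^2}\le\frac{Ct^2}{n\lambda}+\frac{C\,\mathbb E[V^2;|V|>t]}{n\lambda^2}.$$

The variables $V$ converge in $L^2$, so their squares are uniformly integrable. Let $n\to\infty$ and then $t\to\infty$. Chebyshev's inequality yields $\hat R_{K'}-\hat R_K=D(1+o_P(1))$. ∎

**Lemma 2.** *If $f$ is not constant and $\limsup_{\lambda\to0}A_K/A_{K'}<1$, then $K$ beats $K'$.*

*Proof.* For small $\lambda$, we have $D\ge c(A_K+A_{K'})$. Both $\|\delta\|_2^2$ and $\lambda\|\delta\|_\infty^2$ are at most $C(A_K+A_{K'})$. For $\lambda\le1$,

$$\operatorname{Var}f\le2\operatorname{Var}(f-h')+C\|h'\|_{K'}^2\le CA_{K'}/\lambda.$$

So $\lambda\le CA_{K'}$ as well. ∎

**Lemma 3.** *Suppose that $f$ is not constant and $\mathcal H_{K'}$ is dense in $L^2(P_X)$. Let $\Pi$ be an orthogonal projection of $L^2(P_X)$ that fixes $1$ and $f$. Suppose that, for some $0\le\theta<1$ and $C_0\ge0$,*

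$$|\Pi g|_K^2\le\theta\|g\|_{K'}^2+C_0\|g-\Pi g\|_2^2\qquad\text{for all }g\in\mathcal H_{K'}.\tag{12}$$

*Then $D>0$ whenever $2C_0\lambda\le1$, and $K$ beats $K'$.*

*Proof.* The quadratic functional $J(g)=\operatorname{Var}(f-g)+\lambda|g|_K^2$ on $\mathbb R+\mathcal H_K$ has minimum $A_K$ at $h$, and $|h|_K=\|h\|_K$. Put $z=h'-\Pi h'$ and $d=\Pi h'-h$. Then

$$J(\Pi h')=A_K+\operatorname{Var}d+\lambda|d|_K^2,$$

and orthogonality gives

$$A_{K'}=\operatorname{Var}(f-\Pi h')+\|z\|_2^2+\lambda\|h'\|_{K'}^2.$$

If $2C_0\lambda\le1$, these identities and (12) imply

$$D\ge\tfrac12\|z\|_2^2+\operatorname{Var}d+\lambda|d|_K^2+(1-\theta)\lambda\|h'\|_{K'}^2.$$

Since $\delta=z+d-\mathbb Ed$, we get $\|\delta\|_2^2\le CD$. Using (12) again,

$$\lambda\|h\|_K^2\le2\lambda|d|_K^2+2\lambda\|h'\|_{K'}^2+\|z\|_2^2\le CD.$$

Hence $\lambda\|\delta\|_\infty^2\le CD$.

Density implies that $h'\ne0$ for every $\lambda$, so $D>0$. It also implies that $\operatorname{Var}(f-h')\to0$ as $\lambda\to0$. Thus $\|h'\|_{K'}$ stays away from zero, and $D\ge c\lambda$ for small $\lambda$. ∎

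The next lemma is what allows every bandwidth. For a wide Gaussian kernel, projection onto additive functions can increase the norm. The lemma bounds any such increase by the size of the interaction that the projection removes.

**Lemma 4.** *Let $v$ be the disjoint union of $u_1,\dots,u_s$, with $s\ge2$. Suppose that the $X_{u_i}$ are independent and $X_v$ has support $\prod_{j\in v}S_j$. Let $\Pi$ be the orthogonal projection onto sums of functions of the $X_{u_i}$. For each $\theta\in(\rho,1)$, there is $C_0$ such that (12) holds with $K=\sum_iK_{u_i}$ and $K'=K_v$.*

*Proof.* For $g\in\mathcal H_v$, let $\bar g_i=\mathbb E[g|X_{u_i}]$. Then $\Pi g=\sum_i\bar g_i-(s-1)\mathbb Eg$, and

$$q(g):=|\Pi g|_K^2=\sum_i|\bar g_i|_{u_i}^2.$$

Let $\nu_i=\mathbb EK_{u_i}(X_{u_i},\cdot)$, so that $\|\nu_i\|^2\le\rho$. The function $\bar g_i$ is the partial inner product of $g$ with $\bigotimes_{l\ne i}\nu_l$.

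In $\mathcal H_v$, let $\Gamma_0$ project onto the span of $\bigotimes_l\nu_l$. Let $\Gamma_i$ project onto $\nu_i^\perp\otimes\bigotimes_{l\ne i}\nu_l$. These projections are mutually orthogonal, and

$$\|\bar g_i\|_{u_i}^2\le\rho\big(\|\Gamma_ig\|_v^2+\|\Gamma_0g\|_v^2\big).$$

So $q$ is a bounded quadratic form satisfying

$$q(g)\le\rho\|g\|_v^2+s\|\Gamma_0g\|_v^2.\tag{13}$$

Suppose that no $C_0$ works. Then there are $g_N$ with $\|g_N\|_v=1$ and

$$q(g_N)>\theta+N\|g_N-\Pi g_N\|_2^2.$$

Pass to a subsequence converging weakly to $g$. Since $q$ is bounded, $\|g_N-\Pi g_N\|_2\to0$. The map $I-\Pi$ is bounded from $\mathcal H_v$ to $L^2$, so $g=\Pi g$ almost surely, and by continuity on the whole support. Proposition 1 now gives $q(g)\le\rho\|g\|_v^2$.

The differences $e_N=g_N-g$ converge weakly to zero. Since $\Gamma_0$ has finite rank, (13) gives $q(e_N)\le\rho\|e_N\|_v^2+o(1)$. Therefore

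$$q(g_N)=q(g)+q(e_N)+o(1)\le\rho\big(\|g\|_v^2+\|e_N\|_v^2\big)+o(1)=\rho+o(1).$$

This contradicts $q(g_N)>\theta$. ∎

**Lemma 5.** *Let $P_X$ have support $S$, and let $f$ be continuous on $S$. If probability measures $\Lambda_n$ on $S$ converge weakly to $P_X$ and $\lambda_n\to0$, then*

$$\lambda_n^{-1}\min_{b,h}\Big\{\int(f-b-h)^2\,d\Lambda_n+\lambda_n\|h\|_K^2\Big\}\to|f|_K^2\in[0,\infty].$$

*In particular, this holds for $\Lambda_n=P_X$, and almost surely for the empirical measures.*

*Proof.* An exact representation of $f$, when one exists, bounds the left side by $|f|_K^2$.

Conversely, suppose that the left side tends to $a<\infty$ along a subsequence. The minimizers satisfy $\limsup\|h_n\|_K^2\le a$ and $\int(f-b_n-h_n)^2d\Lambda_n\to0$. In particular, the $b_n$ are bounded.

Bounded subsets of $\mathcal H_K$ are equicontinuous. Along a further subsequence, $b_n\to b$, and $h_n\to h$ both weakly and uniformly. Then $\int(f-b-h)^2dP_X=0$, so $f=b+h$ on $S$. Hence $|f|_K^2\le\|h\|_K^2\le a$. ∎
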